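\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\stage}[1]{\medskip\noindent{\em #1.}}

\begin{document}
\title{BFGS failure near nonsmooth points of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Lewis showed, under a positive-definiteness assumption, that bounded BFGS
iterates minimize a convex function if they keep a fixed distance from its nonsmooth
points. We determine how fast that distance may shrink. It suffices that the Hessian be
continuous and uniformly bounded on balls around the iterates whose radii are
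nonincreasing and not summable. In four or more variables this is best possible: for any
summable nonincreasing radii, and any Armijo and Wolfe parameters, BFGS with the standard
bracketing line search fails, from some initial point and matrix, on a strongly convex
function whose Hessian is the identity on those balls. In three variables the threshold
is the same for power-law radii. The construction also shows that BFGS iterates for a
nonsmooth strongly convex function need not converge at all. Up to homeomorphism, any
nonempty compact connected set in $\R^m$ occurs as their cluster set in $\R^{m+2}$.
\end{abstract}

\section{Introduction}
Powell \cite{powell} proved in 1976 that the BFGS method, with an Armijo--Wolfe line
search, minimizes any twice continuously differentiable convex function with compact
level sets. The method also performs well on many nonsmooth functions \cite{LO}. As a
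partial explanation, Guo and Lewis \cite{GL} extended Powell's theorem to convex
functions that are smooth, with positive-definite Hessian, on a suitable neighborhood of
the closure of the iterates. Roughly, either the method succeeds or some subsequence of
the iterates converges to a nonsmooth point.

Xie \cite{xie} has recently shown that failure does occur. Besides proving convergence
for all norms, and for the function $u^2+|v|$ left open in \cite{GL}, he constructs
polyhedral and strongly convex functions of two variables on which the iterates converge
to a nonoptimal corner. These examples come from a self-similar three-step cycle, which
approaches the corner at a geometric rate. Conditional convergence results for piecewise
smooth functions, assuming that the iterates have a limit, appear in \cite{gebken}.

Two questions about the theorem of Guo and Lewis therefore remain. A fixed distance from
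the nonsmooth points guarantees success, and a geometrically shrinking distance does not:
where is the dividing line? Secondly, the theorem speaks only of a subsequence. Must the
whole sequence converge, at least when the function is strongly convex? The bounded
nonconvergent examples of Mascarenhas \cite{masc} and Dai \cite{dai} involve nonconvex
functions.

To illustrate our answer to the first question, suppose that the iterates are bounded,
and that the Hessian is continuous and uniformly bounded on balls of radius $\delta_k$
around them. If, for large $k$,
\[
\delta_k=\frac{1}{k\log k},
\]
then the function values must converge to the infimum. If instead
\[
\delta_k=\frac{1}{k\log^2 k},
\]
then the method can fail in $\R^4$, even though the function is strongly convex and its
Hessian on every ball is the identity. In general, for nonincreasing radii in dimension
at least four, success is guaranteed exactly when $\sum_k\delta_k=\infty$. In dimension
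three, the radii $k^{-p}$ guarantee success exactly when $p\le1$
(Corollary~\ref{threshold}). In the plane we obtain failure when
$\sum_k\sqrt{\delta_k}<\infty$, but we do not determine the threshold.

The answer to the second question is no. Already in $\R^3$ the iterates can accumulate
along an entire arc, and in higher dimensions compactness and connectedness are the only
topological restrictions on the cluster set (Theorem~\ref{cluster}).

All the examples come from one result, which makes BFGS trace a prescribed path. It holds
for all Armijo and Wolfe parameters, with the line search of \cite{LO}. As in
\cite{masc,dai}, we prescribe points and gradients first and interpolate afterwards. We
track the matrices by Schur complements in a moving frame; Chen \cite{chen} uses similar
coordinates for a nonconvex problem. The paths that attain the threshold are snowflake
curves, in the tradition of Whitney \cite{whitney} and Assouad \cite{assouad}. Our
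functions, unlike Xie's, are built from infinitely many pieces, and we make no claim
about semi-algebraic functions or random starting points.

\section{BFGS sequences}
We fix parameters $0<\mu<\nu<1$ throughout. For a symmetric matrix $B$ we write
$B[x]=x^TBx$. The following definition is that of \cite{GL}, expressed through the
approximate Hessians rather than their inverses.

\begin{defn}
A sequence $(x_k)$ is a {\em BFGS sequence} for a function $f$ if each gradient
$g_k=\nabla f(x_k)$ exists and is nonzero, and there are a positive-definite matrix $B_0$
and step sizes $t_k>0$ such that, with $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and
\begin{equation}\label{update}
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k},
\end{equation}
we have, for all $k\ge0$,
\begin{align}
B_ks_k&=-t_kg_k, \label{direction}\\
f(x_{k+1})&\le f(x_k)+\mu g_k^Ts_k, \label{armijo}\\
g_{k+1}^Ts_k&\ge\nu g_k^Ts_k. \label{wolfe}
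\end{align}
\end{defn}

The {\em bracketing line search} \cite[Algorithm 4.6]{LO} starts with the trial $t=1$,
the lower bound $0$ and the upper bound $\infty$. A trial violating the Armijo condition
(\ref{armijo}) becomes the upper bound. A trial satisfying (\ref{armijo}) but not the
Wolfe condition (\ref{wolfe}) becomes the lower bound. Any other trial is accepted. After
a rejection, the search doubles $t$ if the upper bound is infinite, and otherwise tries
the midpoint of the bounds. We call a BFGS sequence {\em standard} if this search
produces its step sizes. In our examples every test is decided by a strict inequality,
whichever subgradient is used at a rejected trial point.

These notions are affine invariant. If we substitute $x=z+SX$, for an invertible matrix
$S$, and divide $f$ by $h^2$, then gradients $g$ become $S^Tg/h^2$, matrices $B$ become
$S^TBS/h^2$, and the step sizes do not change.

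We measure distance from nonsmoothness as follows.

\begin{defn}
Let $(\delta_k)$ be a positive nonincreasing sequence. A sequence $(x_k)$ has
{\em clearance} $(\delta_k)$ for $f$ if there is a constant $\Lambda$ such that, for each
$k$, the function $f$ is twice continuously differentiable on the open ball of radius
$\delta_k$ around $x_k$, with $\|\nabla^2f\|\le\Lambda/\delta_k$ there.
\end{defn}

A uniform bound on the Hessian is enough, but the definition also allows the Hessian to
blow up like that of the Euclidean norm.

\subsubsection*{Example: steering at a kink}
Suppose that a very short step crosses a kink at which the gradient shrinks but barely
turns. The next search direction is then very sensitive to the small turn, and we can aim
it wherever we please in the half-space of descent directions.

To be precise, start at the origin with a gradient $g$ and a positive-definite matrix
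$B$. Choose a target point $D$ with $\beta=-g^TD>0$, a target gradient $g^+$ with
$D^Tg^+>0$, and a number $\Omega>0$. We will reach $D$ in two steps, with a small step
size $\tau$ followed by the large step size $T=\Omega/\tau$. Put
\[
q=g^TB^{-1}g,\qquad \tilde B=B-\frac{gg^T}{q},\qquad s=-\tau B^{-1}g,\qquad p=D-s .
\]
At the point $s$ we prescribe the gradient
\begin{equation}\label{middle}
g'=\ell g-\frac{1-\ell}{T}\tilde BD,\qquad\mbox{where}\qquad
\frac{\ell}{1-\ell}=\frac{\beta-\tau q-\tilde B[D]/T}{\Omega q}.
\end{equation}
For small $\tau$ we have $0<\ell<1$. Since $\tilde Bs=0$, the vector
$y=g'-g=-(1-\ell)(g+\tilde BD/T)$ satisfies
\[
s^Ty=(1-\ell)\tau q\qquad\mbox{and}\qquad p^Ty=\ell\Omega q .
\]
Hence the updated matrix $B'=\tilde B+yy^T/s^Ty$ satisfies
\[
B'p=\tilde BD-\ell T\big(g+\tilde BD/T\big)=-Tg' .
\]
The second step therefore arrives exactly at $D$.

Now update again, using the gradient $g^+$. Define the projection
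$PX=X-(X^Tg'/p^Tg')\,p$. Because $B'p$ is a multiple of $g'$, the first two terms of the
update (\ref{update}) give the quadratic form $B'[PX]$. Since $PX$ is orthogonal to $g'$,
we have
\[
y^TPX=-g^TPX=-\frac{1-\ell}{\ell T}D^T\tilde BPX .
\]
The matrix $B''$ after both steps is thus given by
\begin{equation}\label{double}
B''[X]=\tilde B[PX]+\frac{\tau(1-\ell)}{\ell^2\Omega^2q}\big(D^T\tilde BPX\big)^2
+\frac{\big(X^T(g^+-g')\big)^2}{p^T(g^+-g')} .
\end{equation}
Although $B'$ blows up as $\tau\downarrow0$, formulas (\ref{middle}) and (\ref{double})
show that $\ell$, $g'$ and $B''$ extend smoothly, as functions of $(B,\tau)$, across
$\tau=0$. There we have $\ell=\beta/(\beta+\Omega q)$ and $g'=\ell g$, and $B''$ is the
positive-definite form
\begin{equation}\label{limit}
B''[X]=B\Big[X+\frac{g^TX}{\beta}D\Big]
+\frac{\big(X^T(g^+-\ell g)\big)^2}{D^T(g^+-\ell g)} .
\end{equation}

\section{Main result}
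Our starting point is the main theorem of \cite{GL}.

\begin{thm}[Guo and Lewis]\label{guolewis}
Let $(x_k)$ be a BFGS sequence for a convex function $f$ on an open convex set
$U\subset\R^n$, with $\{x\in U:f(x)\le f(x_0)\}$ bounded. Suppose that the closure of the
sequence lies in an open set $V\subset U$ on which $\nabla^2f$ is continuous and positive
definite, and that $\inf_Vf=\min f$. Then $f(x_k)\to\min f$.
\end{thm}

Under these hypotheses the sequence lies in a compact subset of $U$ and has constant
clearance. The next result therefore contains Theorem~\ref{guolewis}. Its proof is
Powell's trace and determinant argument \cite{powell}, combined with Carleman's
inequality \cite[Theorem 334]{HLP}: for positive numbers $b_k$,
\[
\sum_{m\ge1}(b_0b_1\cdots b_{m-1})^{1/m}\le\exp(1)\sum_{k\ge0}b_k .
\]

\begin{thm}\label{positive}
Let $f$ be a convex function on an open convex set $U\subset\R^n$. Suppose that a BFGS
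sequence $(x_k)$ for $f$ lies in a compact subset of $U$ and has clearance $(\delta_k)$,
where $\sum_k\delta_k=\infty$. Then $f(x_k)\to\inf f$.
\end{thm}

\begin{proof}
Put $b_k=-g_k^Ts_k$ and $a_k=s_k^Ty_k$. The line search conditions give
$\sum_kb_k<\infty$ and $a_k\ge(1-\nu)b_k>0$. The gradients $g_k$ are bounded. Suppose
that some point $\bar x\in U$ has $f(\bar x)<\lim_kf(x_k)$. Since
$g_k^T(x_k-\bar x)\ge f(x_k)-f(\bar x)$, the gradients are also bounded away from zero.

Fix $C>\max\{\Lambda,\sup_k\|y_k\|\}$ and let $w=\delta_ky_k/C$. Convexity and the
clearance assumption give
\[
f(x_k)+g_k^Ts_k+g_{k+1}^T(w-s_k)\le f(x_k+w)\le f(x_k)+g_k^Tw+\frac{C}{2\delta_k}\|w\|^2,
\]
which rearranges to $\|y_k\|^2/a_k\le2C/\delta_k$. The update satisfies the standard
identities
\[
\tr B_{k+1}=\tr B_k-\frac{t_k\|g_k\|^2}{b_k}+\frac{\|y_k\|^2}{a_k},\qquad
\det B_{k+1}=\frac{a_k}{t_kb_k}\det B_k .
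\]
By the first, there is a constant $C_1$ such that
\begin{equation}\label{trace}
\tr B_m+\sum_{k<m}\frac{t_k\|g_k\|^2}{b_k}\le\frac{C_1m}{\delta_m}\qquad(m\ge1).
\end{equation}
Consider any $m$ with $\delta_m\ge m^{-2}$. Then $\det B_m\le(C_1m^3)^n$, so by the
second identity
\[
\prod_{k<m}t_k\ge(1-\nu)^m(C_1m^3)^{-n}\det B_0 .
\]
The geometric mean of $t_0,\ldots,t_{m-1}$ is therefore at least a positive constant
independent of $m$. On the other hand, by (\ref{trace}) and the arithmetic-geometric mean
inequality, the geometric mean of the numbers $t_k/b_k$ (for $k<m$) is $O(1/\delta_m)$.
Hence there is a constant $C_2$ such that every $m\ge1$ satisfies
\[
\delta_m\le m^{-2}+C_2(b_0b_1\cdots b_{m-1})^{1/m}.
\]
Carleman's inequality gives $\sum_m\delta_m<\infty$, a contradiction.
\end{proof}

Our main task is to show that this theorem cannot be improved. We do so by making BFGS
follow paths of the following kind.

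\begin{defn}
A {\em staircase} is a bounded sequence $(\theta_j)$ in $\R^d$ whose steps have the form
$\theta_{j+1}-\theta_j=h_ju_j$, with $h_j>0$ and $u_j\in\{\pm e_1,\ldots,\pm e_d\}$, such
that the ratios $h_j/h_{j+1}$ lie in a finite subset of $\{1,2,4,8,\ldots\}$ and
\begin{equation}\label{avoid}
h_i^2+h_{i+1}^2+\cdots+h_{j-1}^2\le\|\theta_j-\theta_i\|^2\qquad\mbox{whenever }i<j .
\end{equation}
It is {\em mixing} if, for some integer $W$, any $W$ consecutive steps use all $d$
coordinate axes.
\end{defn}

Every staircase has $\sum_jh_j^2<\infty$, but its length may be infinite.

\begin{thm}\label{tracing}
For any staircase $(\theta_j)$ in $\R^d$, there exist a strongly convex function
$f\colon\R^{d+1}\to\R$ and a standard BFGS sequence $(x_k)$ for $f$ with the following
properties.
\begin{enumerate}
\item[{\rm(i)}] $\lim_kf(x_k)>\min f$.
\item[{\rm(ii)}] The distances from $x_{2j}$ and $x_{2j+1}$ to the point
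$(\theta_j,-\frac12\|\theta_j\|^2)$ tend to zero.
\item[{\rm(iii)}] $\nabla^2f=I$ near each iterate. If the staircase is mixing, this holds
on balls of radius $c_0h_j^2$ around $x_{2j}$ and $x_{2j+1}$, for a constant $c_0>0$, and
the step sizes $t_k$ take only finitely many values.
\end{enumerate}
\end{thm}

\begin{proof}
We lift the staircase to a paraboloid and use the steering example once for each step.
The main difficulty is to keep the matrices under control, so that in the mixing case the
small step size $\tau$ need not tend to zero.

\stage{Constants}
Fix $\chi$ and $\xi$ with $\frac{1+\nu}{2}<\chi<1$ and $\mu<\xi<\min\{1,\frac32\mu\}$.
For $0<\lambda<\mu/100$, put
\[
\kappa=1-2\chi\lambda,\qquad\beta=\frac1{1+\kappa},\qquad
\omega=\frac{(1-\lambda)(\kappa+\lambda)}{\lambda}.
\]
Since $\omega$ is continuous in $\lambda$ and tends to infinity as $\lambda\downarrow0$,
we can fix $\lambda$ so that $\omega$ is a power of two. Note that
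$\beta-\frac12=\chi\lambda\beta$ and $1-\beta=\kappa\beta$. We also set
\[
\alpha=\frac{\lambda^2}{\beta(\kappa+\lambda)(1-\kappa^2)},\qquad
\bar q=\frac{\beta}{\kappa+\lambda}.
\]
The inequalities
\begin{equation}\label{margins}
\frac\lambda2<\ell<\frac\mu2,\qquad\frac{\chi\lambda}{\ell}>\frac{1+\nu}2,\qquad
\frac\ell2-(1-\ell)\chi\lambda\beta>0
\end{equation}
hold when $\ell=\lambda$, the last expression then being $\lambda\beta(1-\chi)$. Fix
$\epsilon\in(0,\frac1{2d})$ so that they hold whenever $|\ell-\lambda|\le\epsilon$. We
shall reduce $\epsilon$ once more below.

\stage{Moving frames}
On $\R^d\times\R$, let $\rho(\theta,r)=r+\frac12\|\theta\|^2$ and $e=(0,1)$. Define
\[
\rho_j=\chi\lambda\beta\sum_{i\ge j}h_i^2,\qquad
x_{2j}=\big(\theta_j,\ \rho_j-\tfrac12\|\theta_j\|^2\big),\qquad
g_{2j}=\nabla\rho(x_{2j})=(\theta_j,1).
\]
In {\em frame $j$} we use the coordinates $X=(\Theta,R)$ given by
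\[
x=x_{2j}+S_jX,\qquad S_j(\Theta,R)=\big(h_j\Theta,\ h_j^2R-h_j\theta_j^T\Theta\big),
\]
and we divide function values by $h_j^2$. Since $\rho(x)=\rho_j+h_j^2\rho(X)$, in this
frame the point $x_{2j}$ is the origin, with gradient $e$, and the point $x_{2j+2}$ is
$D=(u_j,-\beta)$, with gradient $g^+=(u_j,1)$. Thus $-e^TD=\beta$ and
$D^Tg^+=1-\beta>0$.

Put $\eta_0=1$ and $\eta_j=h_j/h_{j-1}$ for $j\ge1$. At stage $j$, given the matrix
$B_{2j}$, we apply the steering example in frame $j$, with $\Omega=\omega\eta_j^2$ and a
small step size $\tau=\tau_j$ chosen below. This defines $x_{2j+1}$, $g_{2j+1}$,
$B_{2j+1}$ and $B_{2j+2}$, satisfying (\ref{update}) and (\ref{direction}) with
\[
t_{2j}=\tau_j\qquad\mbox{and}\qquad t_{2j+1}=\omega\eta_j^2/\tau_j .
\]
Abbreviate $u=u_j$ and $\eta=\eta_{j+1}$. We have
$S_{j+1}(\Theta,R)=\eta S_j(\Theta,\eta R-u^T\Theta)$, so in frame $j+1$ the matrix
$B_{2j+2}$ is
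\begin{equation}\label{change}
B_+[(\Theta,R)]=B''[(\Theta,\ \eta R-u^T\Theta)].
\end{equation}

\stage{Stability}
The matrix $B$ representing $B_{2j}$ in frame $j$ can be written uniquely as
\[
B[(\Theta,R)]=A[\Theta-Rv]+\frac{R^2}{q},
\]
where $A$ is positive definite, $v\in\R^d$, and $q=e^TB^{-1}e$. Note that
$\det B=(\det A)/q$. We describe $B$ by the {\em state} $(E,\zeta,v)$, where
\[
A=\alpha(I+E)\qquad\mbox{and}\qquad\eta_j^2q=\bar q(1+\zeta).
\]
The state and the matrix depend smoothly on each other. A subscript $+$ denotes the
corresponding quantities at stage $j+1$.

Consider first the limiting case $\tau=0$, in which
$\ell=\lambda/(1+(1-\lambda)\zeta)$. With $J=I-(1+\kappa)uu^T$, equations (\ref{limit})
and (\ref{change}) give
\begin{equation}\label{next}
B_+[(\Theta,R)]=A\big[J\Theta+(1+\kappa)\eta Ru\big]
+\frac{\big(\ell u^T\Theta+(1-\ell)\eta R\big)^2}{\beta(\kappa+\ell)} .
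\end{equation}
The linear map sending $(\Theta,R)$ to
$\big(J\Theta+(1+\kappa)\eta Ru,\ \ell u^T\Theta+(1-\ell)\eta R\big)$ has determinant
$-\eta(\kappa+\ell)$, so $\det B_+=\eta^2(\kappa+\ell)(\det A)/\beta$. Setting $R=0$ in
(\ref{next}) gives $A_+$, and the determinant then gives $q_+$. Since
$J^2=I-(1-\kappa^2)uu^T$, the result is
\begin{align*}
E_+&=JEJ+(1-\kappa^2)\Big(\frac{\ell^2(\kappa+\lambda)}{\lambda^2(\kappa+\ell)}-1\Big)uu^T,\\
1+\zeta_+&=\frac{\kappa+\lambda}{\kappa+\ell}\cdot\frac{\det(I+E_+)}{\det(I+E)} .
\end{align*}
This map involves neither $v$ nor the ratios $\eta_j,\eta_{j+1}$. It fixes the point
$(E,\zeta)=(0,0)$, where its linearization is
\begin{align*}
E_+&=JEJ-(1-\kappa^2)(2-\lambda')(1-\lambda)\zeta\,uu^T,\\
\zeta_+&=\lambda'(1-\lambda)\zeta+\tr(E_+-E),
\end{align*}
with $\lambda'=\lambda/(\kappa+\lambda)\le2\lambda$.

Let $M=\max\{4|\zeta|,\max_{a,b}|E_{ab}|\}$, and suppose $u=\pm e_a$. The matrix $J$ is
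then diagonal, with $a$th entry $-\kappa$ and all other diagonal entries $1$. Using
$1-\kappa^2\le4\lambda$, we see that the linearization satisfies
\begin{gather*}
|(E_+)_{aa}|\le\frac{1+\kappa^2}{2}M,\qquad|(E_+)_{ab}|\le\kappa M\quad(b\ne a),\\
4|\zeta_+|\le\big(\lambda'+6(1-\kappa^2)\big)M\le26\lambda M\le\frac M2 .
\end{gather*}
Fix $\bar\kappa$ with $\frac{1+\kappa^2}{2}<\bar\kappa<1$. After reducing $\epsilon$, the
nonlinear map at $\tau=0$ therefore has the following property.
\begin{quote}
If $M\le\epsilon$, then $4\zeta_+$ and all entries of $E_+$ in row or column $a$ have
absolute value at most $\bar\kappa\epsilon$. All other entries of $E_+$ equal those
of $E$.
\end{quote}
For $M\le\epsilon$ we also have $|\ell-\lambda|\le\epsilon/2$. Moreover, the matrix
(\ref{next}) does not depend on $v$, so there is a constant $\bar v$ with
$\|v_+\|\le\bar v-1$ whenever $M\le\epsilon$.

Now consider $\tau>0$. The states with $M\le\epsilon$ and $\|v\|\le\bar v$ form a compact
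set $\mathcal K$, they all represent positive-definite matrices, and the triple
$(u_j,\eta_j,\eta_{j+1})$ takes finitely many values. By smoothness across $\tau=0$,
there is a constant $C$ such that, for all states in $\mathcal K$ and all small $\tau$,
the quantities $\ell$, $4\zeta_+$, $v_+$ and the entries of $E_+$ differ by at most
$C\tau$ from their values at $\tau=0$.

Let $\bar\tau$ be a small negative power of two. Put $\tau_j=\bar\tau$ if the staircase
is mixing. Otherwise put $\tau_j=2^{-j}\bar\tau$ and $W=2$. We require
\[
CW\bar\tau\le\tfrac12(1-\bar\kappa)\epsilon .
\]
Start from the state $(0,0,0)$. We claim that the state stays in $\mathcal K$. If it has
done so up to stage $j$, then after that stage
\[
|E_{ab}|\le\bar\kappa\epsilon+C\sum_i\tau_i,
\]
where the sum runs from the latest stage that used axis $a$ (or from stage $0$, if there
was none) up to stage $j$. This sum is at most $W\bar\tau$, so $|E_{ab}|\le\epsilon$.
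Likewise $4|\zeta|\le\bar\kappa\epsilon+C\bar\tau\le\epsilon$ and $\|v\|\le\bar v$. The
claim follows by induction.

The construction thus continues forever. Writing $q_j$ and $\ell_j$ for the values at
stage $j$, we know that $q_j$ is bounded above and away from zero, and that $\ell_j$
satisfies (\ref{margins}) with uniform margins. From now on, constants in $O(\cdot)$
terms are independent of $\bar\tau$ and of the indices, and we take $\bar\tau$ as small
as necessary.

\stage{Interpolation}
Prescribe the function values
\[
f_{2j}=\rho_j\qquad\mbox{and}\qquad f_{2j+1}=\rho_j-\xi\tau_jq_jh_j^2 .
\]
We claim that, for some $c>0$, all indices $k\ne k'$ satisfy
\begin{equation}\label{gap}
f_{k'}-f_k-g_k^T(x_{k'}-x_k)\ge c\big(\|x_{k'}-x_k\|^2+\tau_ih_i^2\big),
\qquad\mbox{where }i=\lfloor k'/2\rfloor .
\end{equation}
Let $j=\lfloor k/2\rfloor$. If $i=j$, the left side equals either
$(1-\xi)\tau_jq_jh_j^2$ or $(\xi-\ell_j)\tau_jq_jh_j^2$, while
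$\|x_{k'}-x_k\|=O(\tau_jh_j)$. This settles that case.

Suppose $i\ne j$, and put $\Delta=\|\theta_i-\theta_j\|$. Since the step lengths are
nonincreasing, (\ref{avoid}) gives
\[
h_i,h_j\le\Delta\qquad\mbox{and}\qquad|\rho_i-\rho_j|\le\chi\lambda\beta\Delta^2 .
\]
In frame $j$ the point $x_k$ is $O(\bar\tau)$. Hence its first $d$ coordinates are
$\theta_j+O(\bar\tau h_j)$, and both $\rho(x_k)$ and $f_k$ equal
$\rho_j+O(\bar\tau h_j^2)$. A gradient $(G,\gamma)$ in frame $j$ is
$(h_jG+\gamma\theta_j,\gamma)$ in the original coordinates. By (\ref{middle}), therefore,
\[
g_k=\gamma_k\nabla\rho(x_k)+(w_k,0),\qquad w_k=O(\bar\tau h_j),
\]
where $\gamma_k=1$ for even $k$, and $|\gamma_k-\lambda|\le\epsilon/2+O(\bar\tau)\le
\epsilon$ for odd $k$. Any points $x=(\theta,r)$ and $x'=(\theta',r')$ satisfy
\[
\nabla\rho(x)^T(x'-x)=\rho(x')-\rho(x)-\tfrac12\|\theta'-\theta\|^2 .
\]
The left side of (\ref{gap}) is consequently
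\[
(1-\gamma_k)(\rho_i-\rho_j)+\frac{\gamma_k}2\Delta^2+O(\bar\tau\Delta^2)
\ \ge\ \Big(\frac{\gamma_k}2-(1-\gamma_k)\chi\lambda\beta-O(\bar\tau)\Big)\Delta^2 .
\]
By (\ref{margins}), the last coefficient is at least a positive constant. Since the
staircase is bounded, $\|x_{k'}-x_k\|=O(\Delta)$, and (\ref{gap}) follows. Our estimates
for $x_k$ also prove property (ii).

Reduce $c$ so that $c\|x_{k'}-x_k\|\le\lambda/4$ for all $k,k'$, and define
\[
\phi_k(x)=f_k+g_k^T(x-x_k)+\frac c2\|x-x_k\|^2,\qquad f=\sup_k\phi_k .
\]
The data are bounded, so $f$ is finite and strongly convex. The differences
$\phi_{k'}-\phi_k$ are affine, with uniformly bounded slopes, and by (\ref{gap}) they are
at least $c\tau_ih_i^2$ at $x_{k'}$. Hence, for some $c'>0$, we have $f=\phi_{k'}$ on the
ball of radius $c'\tau_ih_i^2$ around $x_{k'}$. In particular $f$ has the prescribed
values and gradients, and its Hessian on these balls is $cI$.

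Any cluster point $\bar x$ of $(x_k)$ has $f(\bar x)=\lim_kf_k=0$. For every $k$ we have
$\phi_k(\bar x)\le0$ and $e^T\nabla\phi_k(\bar x)\ge\gamma_k-\lambda/4\ge\lambda/4$. Thus
\[
f(\bar x-te)\le-\frac{\lambda t}4+\frac{ct^2}2<0
\]
for small $t>0$, proving property (i).

\stage{The line search}
Put $b_k=-g_k^Ts_k$. For $k=2j$ we have $f_k-f_{k+1}=\xi b_k$ and
$g_{k+1}^Ts_k=-\ell_jb_k$, so both (\ref{armijo}) and (\ref{wolfe}) hold strictly. For
$\sigma\ge2$, convexity gives
\[
f(x_k+\sigma s_k)\ge f_k-\big(\xi+(\sigma-1)\ell_j\big)b_k>f_k-\sigma\mu b_k,
\]
because $\xi<\frac32\mu$ and $\ell_j<\frac12\mu$. The trials
$1,\frac12,\ldots,2\tau_j$ therefore violate the Armijo condition, and the search accepts
$\tau_j$.

For $k=2j+1$ we have
\begin{gather*}
b_k=\big(\ell_j\beta+O(\bar\tau)\big)h_j^2,\qquad
f_k-f_{k+1}=\big(\chi\lambda\beta+O(\bar\tau)\big)h_j^2,\\
g_{k+1}^Ts_k=\big(1-\beta+O(\bar\tau)\big)h_j^2>0 .
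\end{gather*}
By (\ref{margins}), $f_k-f_{k+1}>\frac{1+\nu}2b_k$. So the step satisfies both conditions
strictly, and by convexity every shorter step satisfies the Armijo condition strictly.
For $0<\sigma\le\frac12$, the right derivative of $\sigma\mapsto f(x_k+\sigma s_k)$ is at
most
\[
2\big(f_{k+1}-f(x_k+\tfrac12s_k)\big)\le2\big(f_{k+1}-f_k+\tfrac12b_k\big)<-\nu b_k,
\]
so these steps violate the Wolfe condition. The step size $t_k=\omega\eta_j^2/\tau_j$ is
a power of two, and exceeds one when $\bar\tau$ is small. The search therefore doubles
until it reaches $t_k$, and accepts it.

Thus $(x_k)$ is a standard BFGS sequence for $f$. Dividing $f$ and $B_0$ by $c$ gives
property (iii).
\end{proof}

A linear change of variables makes $B_0$ the identity, if desired. The Hessian near the
iterates is then a fixed positive-definite matrix.

\section{Special constructions}
By Theorem~\ref{tracing}, a failing sequence with clearance $(\delta_k)$ exists whenever
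there is a mixing staircase with $h_j^2$ at least a constant multiple of $\delta_j$. When
$(\delta_k)$ is barely summable, condition (\ref{avoid}) calls for a curve along which
squared distance is comparable to elapsed time, like the snowflake embeddings of
\cite{assouad}. We need a lattice version, which we obtain by the usual Koch
substitution.

The {\em spindle} of a segment $F$ consists of the points $z+w$, where $z\in F$, the
vector $w$ is orthogonal to $F$, and $\|w\|$ is at most half the distance from $z$ to the
nearer endpoint. Let $L\ge2$ be a power of two. A {\em generator} is a self-avoiding path
in $\Z^d$ from $0$ to $Le_1$, with $N\le L^2$ unit edges, that uses every coordinate
axis, and such that the spindle of each edge lies in the spindle of $[0,Le_1]$.

\begin{lem}\label{snowflake}
Given a generator in $\Z^d$, let $\sigma=\log N/\log L^2$. For any positive nonincreasing
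sequence with $\sum_j\delta_j^\sigma<\infty$, there is a mixing staircase in $\R^d$ with
$\inf_jh_j^2/\delta_j>0$.
\end{lem}

\begin{proof}
Let $\Gamma_0=[0,e_1]$. Obtain $\Gamma_{m+1}$ from $\Gamma_m$ by replacing each edge with
a copy of the generator, scaled and positioned by a signed permutation of the coordinates
and a translation. Then $\Gamma_m$ is a path in $L^{-m}\Z^d$ with $N^m$ edges, which we
say have {\em level} $m$. Each edge has $N$ children, and all its descendants lie in its
spindle.

Consider points $x$ and $x'$ in the spindles of two distinct edges of the lattice
$L^{-m}\Z^d$. If the edges have no common endpoint, they are at least $L^{-m}$ apart.
Each spindle lies within $\frac14L^{-m}$ of its edge, so
\begin{equation}\label{far}
\|x-x'\|\ge\tfrac12L^{-m}.
\end{equation}
If the edges share an endpoint $w$, their spindles are separated at $w$ by an angle of at
least $\frac\pi2-2\arctan\frac12$, whose sine is $\frac35$. Hence
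\begin{equation}\label{near}
\|x-x'\|\ge\tfrac35\|x'-w\| .
\end{equation}
By induction, each path $\Gamma_m$ is self-avoiding.

The numbers $\max_{l\le i}N^{l-i}\delta_l^\sigma$, for $i=0,1,2,\ldots$, are summable and
nonincreasing, and consecutive ones differ by a factor of at most $N$. Round them up to
integer powers of $N$, and divide by a large fixed power of $N$. We obtain nonnegative
integers $m_i$ with
\[
m_{i+1}-m_i\in\{0,1\},\qquad\sum_iN^{-m_i}\le1,\qquad\inf_iL^{-2m_i}/\delta_i>0 .
\]
Identify the edges of $\Gamma_m$, in order, with the intervals $[lN^{-m},(l+1)N^{-m}]$ in
$[0,1]$. Lay intervals of lengths $N^{-m_0},N^{-m_1},\ldots$ end to end, starting from
$0$. Because the lengths are nonincreasing, each interval corresponds to an edge. Replace
each of these edges by its $N$ children. The result is a path with edges
$F_0,F_1,\ldots$, whose levels increase by $0$ or $1$ at a time. By (\ref{near}),
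consecutive edges meet only at their common endpoint. Writing $|F|$ for length, we claim
\begin{equation}\label{separated}
|F_i|^2+\cdots+|F_k|^2\le10L^2\dist(F_i,F_k)^2\qquad\mbox{whenever }k\ge i+2 .
\end{equation}

Count each edge among its own ancestors. Let $m$ be the greatest level, not exceeding
that of $F_i$, at which the ancestors of $F_i$ and $F_k$ are equal or consecutive. The
intervals corresponding to $F_i,\ldots,F_k$ have total length at most $2N^{-m}$. Since
$N\le L^2$, the left side of (\ref{separated}) is at most $2L^{-2m}$. If $m$ is less than
the level of $F_i$, then (\ref{far}), applied at level $m+1$, gives
$\dist(F_i,F_k)\ge\frac12L^{-m-1}$. Otherwise $F_i$ is an edge of $\Gamma_m$, and both
$F_{i+1}$ and $F_k$ descend from the next edge, which meets $F_i$ at a point $w$. Then
$F_{i+1}$ is the first child of that edge, and $F_k$ lies in the spindle of a later
child. So $F_k$ is at distance at least $\frac34L^{-m-1}$ from $w$, and (\ref{near})
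gives $\dist(F_i,F_k)\ge\frac9{20}L^{-m-1}$. In both cases (\ref{separated}) follows.

Finally, cut each edge $F_i$ into $16L^2$ equal steps. For a run of steps within one edge
or two consecutive edges, (\ref{avoid}) holds because the run is straight or has a single
right angle. For any other run it follows from (\ref{separated}). The ratios
$h_j/h_{j+1}$ are $1$ or $L$. Any $32L^2N$ consecutive steps traverse a full copy of the
generator, so the staircase is mixing. Step $j$ has length $L^{-m_i}/(16L^3)$ for some
$i\le j$, and $\delta_i\ge\delta_j$, so $\inf_jh_j^2/\delta_j>0$.
\end{proof}

\begin{thm}\label{sharp}
Let $(\delta_k)$ be a positive nonincreasing sequence, and suppose that one of the
following holds:
\begin{enumerate}
\item[{\rm(a)}] $n\ge4$ and $\sum_k\delta_k<\infty$;
\item[{\rm(b)}] $n=3$ and $\sum_k\delta_k^\sigma<\infty$ for some $\sigma\in(0,1)$;
\item[{\rm(c)}] $n=2$ and $\sum_k\sqrt{\delta_k}<\infty$.
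\end{enumerate}
Then, for any $0<\mu<\nu<1$, there exist a strongly convex function $f\colon\R^n\to\R$
and a bounded standard BFGS sequence $(x_k)$ for $f$ such that $\nabla^2f=I$ on the ball
of radius $\delta_k$ around $x_k$ for every $k$, and yet $\lim_kf(x_k)>\min f$.
\end{thm}

\begin{proof}
We first exhibit generators. For $d=1$ take $L=N=2$, so that the exponent in
Lemma~\ref{snowflake} is $\frac12$.

For $d=2$ or $3$, let $L\ge16$. Let $\Pi$ be a self-avoiding path in $\Z^{d-1}$ that
starts at the origin, uses every axis, has $N'$ edges, and stays within distance
$(L-3)/8$ of the origin. Begin with the straight path from $0$ to $Le_1$. For each even
integer $l$ with $L/4\le l<3L/4$, replace the edge $[le_1,(l+1)e_1]$ by a detour: go out
along $\{l\}\times\Pi$, take one step in the direction $e_1$, and return along
$\{l+1\}\times\Pi$. The new path is self-avoiding and has $N=L+LN'/2$ edges. The spindles
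of its edges on the axis lie in the spindle of $[0,Le_1]$. So do the others, because
their points have first coordinate between $(L-1)/4$ and $L-(L-1)/4$, and lie within
distance $(L-1)/8$ of the axis.

For $d=2$, let $\Pi$ be straight, with $N'=L/16$. Then $N=L+L^2/32$, so the exponent
tends to $1$ as $L\to\infty$. For $d=3$, let $L=512$, and let $\Pi$ consist of the first
$1022$ edges of the path that sweeps the grid $\{0,\ldots,31\}^2$ back and forth, row by
row. This is allowed, since $31\sqrt2<509/8$. Then $N=512+256\cdot1022=L^2$, so the
exponent is exactly $1$.

In each case, Lemma~\ref{snowflake} and Theorem~\ref{tracing} give a function and a
sequence in dimension $\min\{n,4\}$ with the required properties, except that the radii
are $c_1\delta_k$ for some $c_1>0$. Replacing $f(x)$ by $f(c_1x)/c_1^2$ and $x_k$ by
$x_k/c_1$ removes this constant. For $n>4$, add the term $\frac12\|w\|^2$ in the extra
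variables $w$, start them at zero, and extend $B_0$ by an identity block.
\end{proof}

Since the step sizes take finitely many values, each line search in these examples uses a
bounded number of function evaluations.

Say that $(\delta_k)$ {\em guarantees success in $\R^n$} if $f(x_k)\to\inf f$ for every
convex function $f\colon\R^n\to\R$ and every bounded BFGS sequence for $f$ with clearance
$(\delta_k)$. Theorems \ref{positive} and \ref{sharp} combine to give the threshold
described in the introduction.

\begin{cor}\label{threshold}
For $n\ge4$, a positive nonincreasing sequence $(\delta_k)$ guarantees success in $\R^n$
if and only if $\sum_k\delta_k=\infty$. For $n\ge3$ and $p\ge0$, the sequence
$\delta_k=(k+1)^{-p}$ guarantees success in $\R^n$ if and only if $p\le1$. Both
statements remain true if we consider only strongly convex functions and standard BFGS
sequences.
\end{cor}

We turn to the second question. A BFGS sequence for a strongly convex function on $\R^n$
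is bounded. Strong convexity and descent give $\|s_k\|^2=O(-g_k^Ts_k)$, and the numbers
$-g_k^Ts_k$ are summable by (\ref{armijo}), so $s_k\to0$. By a classical observation of
Ostrowski \cite{ostrowski}, the cluster set of a bounded sequence whose steps tend to
zero is compact and connected. There is no further topological restriction.

\begin{thm}\label{cluster}
Let $K\subset\R^m$, where $m\ge1$, be nonempty, compact and connected. For any
$0<\mu<\nu<1$, there exist a strongly convex function $f\colon\R^{m+2}\to\R$ and a
standard BFGS sequence for $f$ whose set of cluster points is
\[
\big\{\big(a,\,0,\,-\tfrac12\|a\|^2\big):a\in K\big\}.
\]
In particular, some strongly convex function on $\R^3$ has a standard BFGS sequence that
does not converge.
\end{thm}

\begin{proof}
Call a point dyadic if its coordinates are dyadic rationals. The open
$2^{-l}$-neighborhood $K_l$ of $K$ is connected, so any two of its dyadic points are
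joined within it by a path with dyadic vertices and axis-parallel edges shorter than
$2^{-l}$. For $l=1,2,\ldots$ in turn, follow such a path in $K_l$, with at least one
edge, that passes within $2^{-l}$ of every point of $K$ and ends in $K_{l+1}$. We obtain
a sequence of dyadic points $a_i$ with cluster set $K$, in which consecutive points
differ in exactly one coordinate and $a_{i+1}-a_i\to0$.

In $\R^{m+1}$, let $F_0,F_1,\ldots$ be the edges of the path through the points
\[
(a_0,1),\ (a_1,1),\ (a_1,\tfrac12),\ (a_2,\tfrac12),\ (a_2,\tfrac14),\ (a_3,\tfrac14),\
\ldots.
\]
Consecutive edges are perpendicular, and each edge $F_i$ is at a positive distance $r_i$
from $\bigcup_{k\ge i+2}F_k$. Choose integers $n_0<n_1<\cdots$ so large that each length
$|F_k|$ is an even multiple of $2^{-n_k}$ and
\[
2^{-n_k}|F_k|\le2^{-k-1}\min_{i\le k}r_i^2 .
\]
Cut $F_k$ into steps of length $2^{-n_k}$, and then split the last of them into steps of
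lengths
\[
2^{-n_k-1},\ 2^{-n_k-2},\ \ldots,\ 2^{-n_{k+1}},\ 2^{-n_{k+1}} .
\]
Ratios of successive step lengths are $1$ or $2$. The squared lengths of all the steps on
$F_i,F_{i+1},\ldots$ sum to at most $r_i^2$. Hence (\ref{avoid}) holds for runs of steps
involving three or more edges, and for other runs it holds as in Lemma~\ref{snowflake}.
We thus have a staircase with cluster set $K\times\{0\}$, and Theorem~\ref{tracing} gives
the result. For the last assertion, take $K=[0,1]$.
\end{proof}

Low dimensions remain open. In $\R^3$ our examples do not cover barely summable
clearances such as $1/(k\log^2k)$. In the plane, we do not know whether
$\sum_k\sqrt{\delta_k}=\infty$ guarantees success, nor whether every BFGS sequence for a
strongly convex function converges.

\end{document}
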